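\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Sharp sample size thresholds for rounded Gaussian mixtures with many binary variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rounded Dirichlet process mixtures of Gaussians have good asymptotic properties when the number of discrete variables is fixed. We determine how fast that number can grow when the discrete variables are binary and exchangeable. There are $m$ such variables, together with a fixed number of continuous ones having compactly supported H\"older conditional densities. A histogram is uniformly consistent over this class once $n/m\to\infty$. For rounded mixtures with standard base measures, uniform posterior consistency has a sharp threshold at $n=b^{m+o(m)}$, where $b=3/2$ for location-scale mixtures, $b=2^{3/4}$ for location mixtures with a common covariance matrix, and $b=2$ for diagonal covariances. Above the threshold the posterior contracts at a polynomial rate in $n$. Below it there are explicit densities from which posterior draws are asymptotically at the largest possible $L_1$ distance, whatever the base measure. The main tool is an inverse theorem of Littlewood--Offord type for the number of positive coordinates of an arbitrary Gaussian vector.
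\end{abstract}

{\center \textbf{Keywords: }}
Anti-concentration; Exchangeability; Mixed discrete and continuous; Multivariate probit; Nonparametric Bayes; Posterior lower bound

\section{Introduction}

This paper is concerned with the price that a rounding prior pays for each additional discrete variable. \citet{cd15}, extending \citet{cd11}, model mixed-scale data by thresholding some coordinates of a latent vector with unknown density. They show that the usual sufficient conditions for consistency and contraction pass from the latent prior to the rounded one. Their two examples are a Dirichlet process location mixture of Gaussians and, in the application, a location-scale mixture. They also observe that categorical variables with finitely many levels leave the minimax exponent unchanged. All of this is for a fixed number of variables. Questionnaires have many items, and one would like to know how far the guarantees extend as that number grows.

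For fixed dimension the theory has since been sharpened considerably. Building on \citet{efro} and \citet{shen}, \citet{np} obtain lower bounds and nearly matching posterior rates when the number of levels of each discrete variable may grow. \citet{cdb} prove consistency for latent location-scale mixtures, and \citet{dk} study the support of rounded ones. With growing dimension, \citet{zhou} give posterior rates for latent class models when the truth is sparse and has boundedly many classes, and \citet{chandra} show that the clustering posterior of a Gaussian mixture can degenerate. The closest lower bound that we know is due to \citet{mont}: exactly $2^{m-1}$ product distributions are needed to represent every law on $\{0,1\}^m$. That argument uses the supports of product measures. It does not apply to correlated latent Gaussians, which have of order $m^2$ parameters each and can impose strong negative dependence. We are not aware of sharp bounds for them.

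Over all distributions of $m$ binary variables, every method needs of order $2^m$ observations, so the question is informative only on a class that is easy to estimate. We take the binary variables to be exchangeable. Their law then has $m$ free parameters, although it need not be close to a mixture of independent and identically distributed trials \citep{df}. We show that the worst-case number of rounded Gaussian components needed on this class is $b^{m+o(m)}$, and that the posterior passes from complete failure to polynomial contraction at the same sample size. The base $b$ is $3/2$ with unrestricted covariances, $2^{3/4}$ with a common covariance and $2$ with diagonal covariances. The last value is what Mont\'ufar's result suggests and is included for comparison. In particular, the two priors of \citet{cd15} are separated by an exponential factor.

The number $3/2$ has a simple origin. Two latent coordinates with correlation close to $-1$ produce the patterns $01$ and $10$. With $s$ such pairs, one component covers $2^s$ of the vectors having exactly $s\le m/2$ ones, and $\binom ms2^{-s}$ is largest, about $(3/2)^m$, near $s=m/3$. Our main task is to prove that no other correlation matrix, however close to singular, does essentially better.

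Notation is set in Section 2 and the priors are defined in Section 3. Section 4 states the inverse theorem and the two main results. Section 5 applies them to responses with a fixed total and to distributions within a constant factor of independence. Proofs are in the Appendix.

\section{Preliminaries and notation}

An observation is $y=(y_1,y_2)$ with $y_1\in\R^{p_1}$ and $y_2\in\{0,1\}^m$, and $p=p_1+m$. The number $p_1\ge0$ is fixed and all limits are taken as $m\to\infty$. Densities are with respect to the product of Lebesgue and counting measure, and $\|f-f_0\|\le2$ is the $L_1$ distance. We write $|y_2|$ for the number of ones in $y_2$, and $u_s$ for the uniform distribution on $\{y_2:|y_2|=s\}$. The binary entropy in bits is $H$, so that a Hamming ball of radius $\zeta m$ has at most $2^{mH(\zeta)}$ points when $\zeta\le1/2$. For a random variable $V$ we put $\|V\|_2=(\E V^2)^{1/2}$.

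Fix $\beta\in(0,1]$ and $\Lambda<\infty$. Let $\mathcal H$ be a nonempty set of densities on $\R^{p_1}$ that vanish outside $[0,1]^{p_1}$ and satisfy $|f(x)-f(x')|\le\Lambda\|x-x'\|^\beta$. The functions in $\mathcal H$ may be as smooth as one wishes, and they are omitted if $p_1=0$. The class $\mathcal F_m$ consists of the densities
\begin{equation}\label{eq:class}
f_0(y_1,y_2)=\sum_{s=0}^m\omega_s\,f_s(y_1)\,u_s(y_2),\qquad f_s\in\mathcal H,
\end{equation}
where $\omega$ is any probability vector. We fix one $f_\dagger\in\mathcal H$ and let $f_{m,s}=f_\dagger(y_1)u_s(y_2)$.

This class is easy to estimate. Consider the histogram whose cells are a cube of side $1/k$ times a level set of $|y_2|$. Its $L_1$ risk is at most $Ck^{-\beta}+\{(m+1)k^{p_1}/n\}^{1/2}$, which is $O\{(m/n)^{\beta/(2\beta+p_1)}\}$ for the best $k$ when $n\ge m$.

\section{Rounding priors}

For a density $f^*$ on $\R^p$, let $g(f^*)$ be the density of the vector obtained by keeping the first $p_1$ coordinates and replacing each of the others by the indicator that it is nonnegative. The map $g$ is linear, preserves order and does not increase $L_1$ distances. We consider latent mixtures
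\begin{equation}\label{eq:mix}
f^*=\sum_h\pi_h\,N(\cdot\,;\theta_h,\Sigma_h)
\end{equation}
with positive definite $\Sigma_h$, of three types. In a \emph{location-scale} mixture the $\Sigma_h$ are unrestricted, in a \emph{location} mixture they are all equal, and in a \emph{diagonal} mixture they are diagonal. For a given type, $K(f_0,\epsilon)$ is the smallest number of components of a mixture with $\|g(f^*)-f_0\|\le\epsilon$.

The prior $\Pi$ is the law of $f=g(f^*)$ when the $\pi_h$ are the stick-breaking weights of a Dirichlet process with fixed mass $\alpha>0$ \citep{seth}. The atoms are independent of the weights and are drawn as follows.
\begin{itemize}
\item Location-scale: independently over $h$, $\Sigma_h\sim\text{Inv-W}(p+1,I)$ and $\theta_h\mid\Sigma_h\sim N(0,\Sigma_h)$.
\item Location: $\theta_h\sim N(0,I)$ independently, and $\Sigma_h=\Sigma$ for one independent $\Sigma\sim\text{Inv-W}(p+1,I)$.
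\item Diagonal: the diagonal entries of the $\Sigma_h^{-1}$ are independent $\chi^2_2$ variables, and $\theta_h\mid\Sigma_h\sim N(0,\Sigma_h)$ independently.
\end{itemize}
Up to the values of the hyperparameters, the first two are the priors in Section 5 and Example 1 of \citet{cd15}. Table~\ref{tab} attaches to each type a base $b$, a total $s_m$, and a law $\lambda$ of $m$ independent Bernoulli variables.

\begin{table}[ht]
\centering
\caption{Constants for the three types of mixture}\label{tab}
\begin{tabular}{lcccc}
\hline
Type & $b$ & $1/\log b$ & $s_m$ & Success probability under $\lambda$\\
\hline
Location-scale & $3/2$ & $2.47$ & $\lfloor m/3\rfloor$ & $1/3$\\
Location & $2^{3/4}$ & $1.92$ & $\lfloor m/2\rfloor$ & $1/2$\\
Diagonal & $2$ & $1.44$ & $\lfloor m/2\rfloor$ & $1/2$\\
\hline
\end{tabular}
\end{table}

\section{Theoretical properties}

The lower bounds come from a property of a single component. Let $X$ be a Gaussian vector in $\R^m$ with arbitrary means, unit variances and nonsingular covariance. Put $Y_j=\one\{X_j\ge0\}$ and $S=\sum_jY_j$. We call $i$ and $j$ \emph{$\eta$-partners} if $\|X_i+X_j\|_2\le\eta$. Lemma~\ref{lem:inverse} says that, on the event that $S$ takes a prescribed value, the coordinates without a partner carry almost no entropy.

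\begin{lemma}\label{lem:inverse}
For all $\delta,\eta\in(0,1)$ there is $w_0$ with the following property. Let $m,w\ge w_0$ and $s$ be integers, let $X$ be as above, and let $J$ be the set of indices with no $\eta$-partner. Then there is a set $A\subset\{0,1\}^J$ with at most $2^{\delta m}$ elements such that
\[
\pr(S\equiv s\bmod w,\ Y_J\notin A)\le\delta .
\]
\end{lemma}

Taking $w=m+1$ gives the event $S=s$. The statement is in the spirit of inverse Littlewood--Offord theorems \citep{tv}, which deduce structure from a large atom. There the signs are independent and the structure is found in the coefficients. Here the coefficients are equal and the structure is found in the dependence. No condition is placed on the spectrum of the covariance.

Our first theorem makes the large support of rounded mixtures quantitative.

\begin{theorem}\label{th:rank}
For each of the three types and every fixed $\epsilon\in(0,2)$,
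\[
\lim_{m\to\infty}\ \sup_{f_0\in\mathcal F_m}K(f_0,\epsilon)^{1/m}=\lim_{m\to\infty}K(f_{m,s_m},\epsilon)^{1/m}=b .
\]
\end{theorem}

The limit does not depend on $\epsilon$. A mixture with exponentially fewer than $b^m$ components is asymptotically singular to $f_{m,s_m}$. The same transition occurs for the posterior given independent observations ${\bf y}_1,\dots,{\bf y}_n$, where $n=n_m$.

\begin{theorem}\label{th:post}
Let $\Pi$ be one of the three priors of Section 3.
\begin{itemize}
\item[$(i)$] If $\liminf n^{1/m}>b$, there is $c>0$ such that
\[
\sup_{f_0\in\mathcal F_m}\E_{f_0}\Pi(\|f-f_0\|>n^{-c}\mid{\bf y}_1,\dots,{\bf y}_n)\to0 .
\]
\item[$(ii)$] If $\limsup n^{1/m}<b$, then for every $\epsilon\in(0,2)$, uniformly over all data sets,
\[
\Pi(\|f-f_{m,s_m}\|\le\epsilon\mid{\bf y}_1,\dots,{\bf y}_n)\to0 .
\]
This remains true for any base measure producing mixtures of the given type, any prior on the common covariance, and any $\alpha\le e^{o(m)}$.
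\end{itemize}
\end{theorem}

\begin{remark}
With $n$ observations, the posterior can accommodate $\{1+o(1)\}\log n/\log b$ exchangeable binary variables and no more, whereas the histogram accommodates $o(n)$. Part $(ii)$ is uniform over base measures, so empirical Bayes choices, such as the centring at the sample mean in \citet{cd15}, do not change this conclusion.
\end{remark}

\begin{remark}
We do not determine the best $c$ in $(i)$ or the size of the $o(m)$ term in the exponent. Part $(ii)$ concerns the posterior distribution and makes no claim about its mean. It also does not cover latent priors other than Dirichlet process mixtures of Gaussians.
\end{remark}

\section{Application to response totals}

\subsection{Fixed totals}

Suppose that each respondent selects exactly $s$ of $m$ items. The density $f_{m,s}$ is the null model for such data, with no preference among items and no association with the continuous variables. For location-scale mixtures we obtain its cost at every selection rate.

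\begin{corollary}\label{cor:slice}
If $s/m\to v\in(0,1)$, then for location-scale mixtures and every fixed $\epsilon\in(0,2)$,
\[
m^{-1}\log_2K(f_{m,s},\epsilon)\to H(v)-\min(v,1-v).
\]
\end{corollary}

The exponent is $1/2$ at $v=1/2$, and its maximum $\log_2(3/2)$ is attained at $v=1/3$ and $v=2/3$. Thus the hardest fixed total is not the one with the most possible responses.

\subsection{Totals with heaping}

One might suspect that the difficulty is caused by structural zeros. It persists when the total is merely heaped at multiples of a fixed integer, with every cell probability within a constant factor of independence.

\begin{corollary}\label{cor:heap}
Fix a type and $b'\in(1,b)$. There is an integer $w$, not depending on $m$, such that
\[
f_0(y)=\tfrac12f_\dagger(y_1)\big\{\lambda(y_2)+\lambda\big(y_2\ \big|\ |y_2|\equiv0\bmod w\big)\big\}\in\mathcal F_m
\]
satisfies $\frac12f_\dagger\lambda\le f_0\le wf_\dagger\lambda$ and $K(f_0,1/2)>b'^{\,m}$ for all large $m$. If $\limsup n^{1/m}<b'$, then $\Pi(\|f-f_0\|\le1/4\mid{\bf y}_1,\dots,{\bf y}_n)\to0$ uniformly over all data sets.
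\end{corollary}

\appendix
\section{Proofs}

We use repeatedly that if $V$ is normal with unit variance and $\|V-V'\|_2\le r\le1$, then
\begin{equation}\label{eq:sign}
\pr(\one\{V\ge0\}\ne\one\{V'\ge0\})\le\pr(|V|\le\sqrt r)+\pr(|V-V'|\ge\sqrt r)\le2\sqrt r .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
The set $J$ grows as $\eta$ decreases, so we may assume that $\eta$ is as small as we wish in terms of $\delta$. In this proof $C$ and the constants in $O(\cdot)$ depend only on $\eta$, and congruences are modulo $w$.

\emph{Step 1: removing the large eigenvalues.} Conditioning on a few directions to weaken correlations is a familiar device; see for instance \citet{eldan}. The covariance of $X$ has trace $m$, so at most $\eta m$ of its eigenvalues exceed $1/\eta$. Splitting it accordingly gives $X=U+\xi$, where $U$ is Gaussian on an affine space of dimension at most $\eta m$, and $\xi\sim N(0,R)$ is independent of $U$. We have $\|R\|_{\rm op}\le1/\eta$ and $R_{jj}\le1$, and hence
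\begin{equation}\label{eq:row}
\sum_i|R_{ij}|\le\{m(R^2)_{jj}\}^{1/2}\le(m/\eta)^{1/2}.
\end{equation}
Say that $i$ is \emph{close} to $j$ if $\|X_i-X_j\|_2\le\eta$. Let $J_1=\{j\in J:R_{jj}<\eta^2\}$. Let $J_2$ contain those $j\in J\setminus J_1$ to which more than $1/\eta$ indices are close, and let $J_3$ be the rest of $J$. For $j\in J_3$, let $\phi_j$ be the $N(U_j,R_{jj})$ density, which is the conditional density of $X_j$ given $U$. It is Lipschitz with constant at most $\eta^{-2}$. Put $M=\sum_{j\in J_3}\phi_j(0)$, a function of $U$. Steps 2--4 show that
\begin{equation}\label{eq:key}
\E(M\one\{S\equiv s\})\le Cm\,(m^{-1/6}+w^{-1}).
\end{equation}

\emph{Step 2: pushing one coordinate across zero.} Let $\gamma=m^{-2/3}$ and fix $j\in J_3$. Define
\[
D_j^-=\{-\gamma\le X_j<0\},\qquad D_j^+=\{0\le X_j<\gamma\},\qquad X'=X+\gamma R_{\cdot j}/R_{jj},
\]
and let $Y'$ and $S'$ be computed from $X'$. On $D_j^-$ we have $Y_j=0$ and $Y_j'=1$. If $i$ is close to $j$, then $R_{ii}+R_{jj}-2R_{ij}\le\eta^2\le R_{jj}$. So $R_{ij}\ge0$ and $Y_i'\ge Y_i$.

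If $i$ is not close to $j$, then both $X_i+X_j$ and $X_i-X_j$ have $\|\cdot\|_2$ norm above $\eta$, because $j\in J$. These two variables are independent and one of them has variance at least $2$. The density of any normal variable $V$ at $x$ is at most $(2\pi)^{-1/2}/\|V-x\|_2$, since $e^{t^2}\ge1+t^2$. Therefore the joint density of $(X_i,X_j)$ on $\{|x_i|+|x_j|\le\eta/2\}$ is at most
\[
2\,(4\pi)^{-1/2}(2\pi)^{-1/2}(2/\eta)\le1/\eta .
\]
The event $Y_i'\ne Y_i$ forces $|X_i|\le\gamma|R_{ij}|/\eta^2$. Let $B_j$ be the event that $D_j^-$ occurs and $Y'_i\ne Y_i$ for some $i$ not close to $j$. For large $m$, the density bound and \eqref{eq:row} give
\[
\pr(B_j)\le\sum_i4\gamma^2|R_{ij}|/\eta^3\le C\gamma^2\sqrt m .
\]
On $D_j^-\setminus B_j$ we have $1\le S'-S\le1/\eta$.

\emph{Step 3: summing over coordinates.} Let $F(t)\in[0,1)$ be the fractional part of $(s-t)/w$. For integers $t$ and $\Delta\ge1$,
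\[
F(t+\Delta)-F(t)\ge\one\{t\equiv s\}-\Delta/w .
\]
Since $\pr(D_j^-)\le\gamma$, it follows that
\[
\pr(D_j^-,S\equiv s)\le\E[\one_{D_j^-}\{F(S')-F(S)\}]+C(\gamma/w+\gamma^2\sqrt m).
\]
Condition on $U$ and on $\xi-\xi_jR_{\cdot j}/R_{jj}$, which are independent of $\xi_j$. Then $X$ is a function of $X_j$, which has density $\phi_j$, and $X'$ is the same function of $X_j+\gamma$. A change of variable and the Lipschitz bound yield
\[
\E\{\one_{D_j^-}F(S')\}=\E\{\one_{D_j^+}F(S)\}+O(\gamma^2).
\]
Put $N^\pm=\sum_{j\in J_3}\one_{D_j^\pm}$. Summing over $j$, we obtain
\begin{equation}\label{eq:flux}
\E(N^-\one\{S\equiv s\})\le\E|N^+-N^-|+C(\gamma m/w+\gamma^2m^{3/2}).
\end{equation}

\emph{Step 4: concentration of $N^\pm$.} A Gaussian vector $V$ with correlation matrix $P$ satisfies the standard inequality
\[
\var\sum_j\psi_j(V_j)\le\|P\|_{\rm op}\sum_j\var\,\psi_j(V_j).
\]
Indeed, after expansion in Hermite polynomials, the terms of degree $k\ge1$ contribute a quadratic form in the entrywise power $P^{\circ k}$. The matrix $\|P\|_{\rm op}I-P^{\circ k}=(\|P\|_{\rm op}I-P)\circ P^{\circ(k-1)}$ is positive semidefinite by the Schur product theorem.

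The correlation matrix of $\xi_{J_3}$ has norm at most $\eta^{-3}$. Hence $\E\,\var(N^\pm\mid U)\le\eta^{-3}\E N^\pm\le C\gamma m$. Also $\E(N^\pm\mid U)=\gamma M+O(\gamma^2m)$, so
\[
\E|N^\pm-\gamma M|\le C\{(\gamma m)^{1/2}+\gamma^2m\}.
\]
Inserting this in \eqref{eq:flux} and dividing by $\gamma$ proves \eqref{eq:key}, because $(\gamma m)^{-1/2}=\gamma\sqrt m=m^{-1/6}$.

\emph{Step 5: predicting $Y_J$.} For $j\in J_1\cup J_3$ put $\hat Y_j=\one\{U_j\ge0\}$. Choose a maximal subset of $J_2$ whose members satisfy $\|X_i-X_{i'}\|_2>2\eta$ pairwise. No index is close to two members, so there are at most $\eta m$ of them. For $j\in J_2$ put $\hat Y_j=Y_i$, where $i$ is a member with $\|X_i-X_j\|_2\le2\eta$. An arrangement of $m$ hyperplanes in dimension $r$ has at most $\sum_{i\le r}\binom mi$ regions. Thus $\hat Y$ lies almost surely in a fixed set of at most $2^{m\{H(\eta)+\eta\}}$ vectors. Let $A$ be the Hamming neighbourhood of this set of radius $\eta^{1/4}m$.

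By \eqref{eq:sign}, $\pr(\hat Y_j\ne Y_j)\le3\sqrt\eta$ for $j\in J_1\cup J_2$. For $j\in J_3$,
\[
\pr(\hat Y_j\ne Y_j\mid U)\le\tfrac12\exp\{-U_j^2/(2R_{jj})\}\le2\phi_j(0).
\]
So the number of errors, multiplied by $\one\{M\le\sqrt\eta\,m\}$, has mean at most $5\sqrt\eta\,m$. Markov's inequality and \eqref{eq:key} give
\[
\pr(S\equiv s,\ Y_J\notin A)\le5\eta^{1/4}+C(m^{-1/6}+w^{-1}),
\]
while $\log_2|A|\le m\{H(\eta)+\eta+H(\eta^{1/4})\}$. It remains to take $\eta$ small and then $w_0$ large.
\end{proof}

The proof of Theorem~\ref{th:rank} uses three more lemmas. The first is needed only for location mixtures. Let a finite set $I$ be split into $a$ \emph{rising} and $a'$ \emph{falling} indices. For $y\in\{0,1\}^I$, let $x(y)$ count the ones at rising indices and $z(y)$ the zeros at falling indices. A \emph{chain} is a sequence of vectors along which both $x$ and $z$ strictly increase.

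\begin{lemma}\label{lem:chain}
There is a function $q:\{0,1\}^I\to[2^{-|I|},1]$ whose sum over every chain is at most $1$, and for which the mean of $-\log_2q$ under the uniform distribution is at most $|I|/4$.
\end{lemma}

\begin{proof}
Under the uniform distribution, $x$ and $z$ are independent binomial variables. By symmetry assume $a\le a'$. If $a=0$, chains are single points and we take $q=1$. Otherwise note that a vector with $(x,z)=(0,a')$ or $(a,0)$ lies in no chain of length two, and that $x+z$ increases by at least $2$ at each step of a chain.

If $a=1$, chains have at most two members. Take $q=1$ at the two special values of $(x,z)$ and $q=1/2$ elsewhere. The mean is $1-2^{-a'}\le(1+a')/4$.

If $a=a'=2$, take $q=1$ at the two special values. Elsewhere take $q=\frac16,\frac12,\frac23,\frac12,\frac16$ for $x+z=0,1,2,3,4$. Chain sums are at most $1$, and the mean is $\{2\log_26+8+4\log_2(3/2)\}/16<0.97$.

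In the remaining cases $k=|I|\ge5$, and we take $q=2^{1-k}\binom k{x+z}$. By Pascal's rule, a sum of $\binom kt$ over values of $t$ that are at least $2$ apart is at most $2^{k-1}$. So chain sums are at most $1$. The mean is $h_k-1$, where $h_k$ is the entropy in bits of the binomial $(k,1/2)$ law. The increment $h_k-h_{k-1}$ is the mutual information between one trial and the sum of $k$ trials, which is nonincreasing in $k$. Since $h_4>2.03$ and $h_5<2.20$, we get $h_k-1\le k/4$ for all $k\ge5$.
\end{proof}

\begin{lemma}\label{lem:lower}
Fix a type and $\delta\in(0,1)$. There are $w_0$ and $c>0$ such that the following holds for all integers $m,w\ge w_0$ and $s$. If $f$ is a rounded mixture of this type with $K$ components, there is $E\subset\{0,1\}^m$ with
\[
P_f(|y_2|\equiv s\bmod w,\ y_2\notin E)\le\delta,\qquad\lambda(E)\le K2^{\delta m}b^{-m}+e^{-cm}.
\]
The term $e^{-cm}$ can be omitted except for location mixtures.
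\end{lemma}

\begin{proof}
We construct for each component a set satisfying the first inequality, and take the union. Let $X$ be the last $m$ latent coordinates of a component, rescaled to have unit variances. This does not change $Y$. Once $\eta$ has been chosen, $J$ and $A$ are as in Lemma~\ref{lem:inverse}, applied with $\delta/4$ in place of $\delta$.

\emph{Diagonal mixtures.} With $\eta=1/2$ there are no partners. The set $A$ itself serves, as $\lambda(A)\le2^{\delta m}2^{-m}$.

\emph{Location-scale mixtures.} Choose $\eta$ so that $\zeta=\eta^{1/4}$ satisfies $3\zeta\le\delta/2$ and $H(\zeta)+\zeta\le\delta/2$. Take a maximal collection of disjoint pairs of partners, say $k$ of them, and designate one leader in each pair. By maximality, every $j\notin J$ is in one of the pairs or has a partner there. So $X_j$ is within $2\eta$ of $X_i$ or $-X_i$ for some leader $i$.

Put $\tilde Y_j=Y_j$ on $J$ and at the leaders. Elsewhere put $\tilde Y_j=Y_i$ or $1-Y_i$ according to this sign, using $1-Y_i$ for the second member of the pair led by $i$. When $Y_J\in A$, the vector $\tilde Y$ lies in a set $E_0$ of at most $2^k|A|$ vectors, each with at least $k$ ones. Since $\lambda(y)=(2/3)^m2^{-|y|}$,
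\[
\lambda(E_0)\le|A|\,(2/3)^m .
\]
By \eqref{eq:sign} and Markov's inequality, $Y$ and $\tilde Y$ differ in more than $\zeta m$ places with probability at most $3\zeta$. The Hamming neighbourhood of $E_0$ of radius $\zeta m$ has $\lambda$-measure at most $2^{m\{H(\zeta)+\zeta\}}\lambda(E_0)$, and is the required set.

\emph{Location mixtures.} Write $X=\mu+Z$ with $Z$ centred. The law of $Z$ is the same for all components. Choose an integer $\ell\ge2$ with $\{1+\log_2(1+\ell)\}/\ell\le\delta/8$. Then choose $\eta_0$ so that $\zeta=(\ell\eta_0)^{1/4}$ satisfies $H(\zeta)+\ell\zeta\le\delta/8$.

We first group the indices, using only the law of $Z$. Consider the metric
\[
d(i,j)=\min(\|Z_i-Z_j\|_2,\|Z_i+Z_j\|_2),
\]
and let $n_j(r)$ be the number of indices in the closed ball of radius $r$ about $j$. As $r$ decreases, $\min\{n_j(r),\ell+1\}$ changes at most $\ell$ times. Hence for some $\eta\in\{4^{-l}\eta_0:1\le l\le\ell^2\}$ it differs between $r=\eta$ and $r=4\eta$ for at most $m/\ell$ indices, which we call exceptional. There are finitely many possible $\eta$, so one $w_0$ serves for all of them.

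If $j$ is not exceptional and $n_j(\eta)\le\ell$, its balls of radii $\eta$ and $4\eta$ coincide. Call such a ball a \emph{cluster}. By the triangle inequality, two clusters are equal or disjoint, and an index within $\eta$ of a member of a cluster belongs to that cluster. In each cluster $I$ fix a centre $o$ and signs $e_j$ with $\|Z_j-e_jZ_o\|_2\le\eta$. Call $j$ rising if $e_j=1$ and falling otherwise. Let $q_I$ be given by Lemma~\ref{lem:chain}, and put
\[
Q(y)=\prod_Iq_I(y_I),\qquad T=\{y:Q(y)<2^{-(1/4+\delta/2)m}\}.
\]
Under $\lambda$ the terms $-\log_2q_I$ are independent and lie in $[0,|I|]$, with $\sum_I|I|^2\le\ell m$. Hoeffding's inequality gives $\lambda(T)\le\exp\{-\delta^2m/(2\ell)\}$. The set $T$ is the same for all components.

Now fix a component and define an approximation $\tilde Y$ to $Y$. At exceptional indices outside the clusters put $\tilde Y_j=Y_j$, which allows at most $2^{m/\ell}$ patterns. The other indices outside the clusters have $n_j(\eta)>\ell$. A maximal subset of them with pairwise distances above $2\eta$ therefore has at most $m/\ell$ members. Assign each such $j$ to a member $i$ within distance $2\eta$, and put $\tilde Y_j=\one\{\mu_j\pm Z_i\ge0\}$ with the appropriate sign. If $m_i$ indices are assigned to $i$, these coordinates take at most $\prod_i(1+m_i)\le(1+\ell)^{m/\ell}$ values almost surely, by concavity of the logarithm.

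Inside a cluster $I$, put $\tilde Y_j=Y_j$ for $j\in J$. For $j\in I\setminus J$, let $t_j=-e_j\mu_j$, so that $X_j$ is within $\eta$ of $e_j(Z_o-t_j)$. A partner $i$ of $j$ satisfies $\|Z_i+Z_j\|_2\le\eta$ and $|\mu_i+\mu_j|\le\eta$. Thus $i\in I\setminus J$, $e_i=-e_j$ and $|t_i-t_j|\le\eta$. Join two indices of $I\setminus J$ when they are partners, and replace each $t_j$ by the smallest threshold $t_j'$ in its connected component. Then $|t_j-t_j'|\le(\ell-1)\eta$. Put
\[
\tilde Y_j=\one\{e_j(Z_o-t_j')\ge0\}.
\]
Every value $t'_j$ is shared by a rising and a falling index, so both $x$ and $z$ increase whenever $Z_o$ passes one of them. For each value of $Y_J$, the vector $\tilde Y_I$ is therefore confined almost surely to a fixed chain.

Let $E_0$ be the set of resulting values of $\tilde Y$ with $Y_J\in A$. By Lemma~\ref{lem:chain},
\[
\sum_{y\in E_0}Q(y)\le|A|\,2^{m/\ell}(1+\ell)^{m/\ell}\le2^{3\delta m/8}.
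\]
Each $X_j$ has been replaced by a variable within $\ell\eta$ of it. So $Y$ and $\tilde Y$ differ in more than $\zeta m$ places with probability at most $2\zeta\le\delta/2$. Let $E_1$ be the Hamming neighbourhood of $E_0$ of radius $\zeta m$. It satisfies the first inequality of the lemma. Changing one coordinate multiplies $Q$ by at most $2^\ell$, so $\sum_{E_1}Q\le2^{\delta m/2}$. Consequently
\[
\lambda(E_1\setminus T)\le2^{-m}\,2^{(1/4+\delta/2)m}\,2^{\delta m/2}=2^{\delta m}2^{-3m/4}.
\]
Taking the union over components completes the proof.
\end{proof}

From here on $C$ denotes constants that depend only on $p_1,\beta,\Lambda$ and $\alpha$, and $\log_+=\max(\log,0)$.

\begin{lemma}\label{lem:upper}
Fix a type. Let $m$ be large, $0<\tau\le1/m$ and $f_0\in\mathcal F_m$. There is a mixture $\bar f^*$ of this type with
\[
K\le\tau^{-C}\,b^m\,2^{\sqrt{m\log(1/\tau)}}
\]
components, whose means, covariances and precision matrices have norm at most $\tau^{-C}$, such that $\bar f=g(\bar f^*)$ satisfies $\int f_0\log_+(f_0/\bar f)\le C\tau$. For location-scale mixtures and $f_0=f_{m,s}$ one can take $K\le\tau^{-C}\binom ms2^{-\min(s,m-s)}$.
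\end{lemma}

\begin{proof}
A \emph{block} with $k$ free pairs is a set of $2^k$ binary vectors in which each of $k$ disjoint pairs of coordinates is $01$ or $10$, and all other coordinates are fixed. We first approximate each $u_s$ from below by a mixture of uniform distributions on blocks. For the diagonal type we use single points, $2^m$ in all.

For the location-scale type we use a random covering, as in \citet{wyner}. Let $k=\min(s,m-s)$. Draw $\lceil4m\tau^{-2}\binom ms2^{-k}\rceil$ blocks independently, each with $k$ uniformly chosen free pairs, and with the other coordinates equal to $0$ if $s\le m/2$ and to $1$ otherwise. By symmetry, a given vector with $s$ ones lies in each block with probability $2^k/\binom ms$. By the Chernoff bound, it is covered fewer than $1-\tau$ times the expected number with probability at most $e^{-2m}$. So for some draw the equally weighted mixture is at least $(1-\tau)u_s$ everywhere. Note that $\sum_s\binom ms2^{-\min(s,m-s)}\le2(3/2)^m$ by the binomial theorem.

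For the location type, fix the pairs $(1,2),(3,4),\dots$ once and for all. Declaring the discordant pairs of a vector to be free partitions $\{|y_2|=s\}$ into blocks. Let $v=s/m$ and $t=\{m\log(1/\tau)\}^{1/2}$, and discard the blocks with fewer than $mv(1-v)-1-t$ free pairs. Under independent Bernoulli$(v)$ trials, the number of discordant pairs is binomial with mean at least $mv(1-v)-1$, and the total equals $s$ with probability at least $1/(m+1)$. By Hoeffding's inequality, the discarded blocks have $u_s$-measure at most $(m+1)\tau^4\le2\tau^3$. The number of remaining blocks is at most
\[
2^{m\{H(v)-v(1-v)\}+1+t}\le2^{3m/4+1+t},
\]
because $H(v)\le1-(v-1/2)^2$ by Pinsker's inequality. We weight them in proportion to their $u_s$-measure.

Next we replace blocks by Gaussians. Let $\sigma=\tau^2$. Call a pair \emph{coupled} if it is a free pair of the block or, for the location type, any one of the pairs fixed above. For each coupled pair take
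\[
(\mu_i+V+\sigma V_i,\ \mu_j-V+\sigma V_j),
\]
and for each other coordinate take $\mu_j+V_j$, with independent standard normal variables throughout. Put $\mu_j=0$ on free pairs and $\mu_j=\pm1/\sigma$ at fixed coordinates, according to their value. A coupled pair with zero means is concordant with probability $\pi^{-1}\arccos\{1/(1+\sigma^2)\}\asymp\sigma$. A fixed coordinate takes the wrong value with probability $O(\sigma^2)$. The rounded Gaussian is thus at least $(1-C\sigma)^m\ge1-C\tau$ times the uniform distribution on the block. For the location type we add, with weight $\tau$, the Gaussian with all $\mu_j=0$, which gives every vector probability at least $\tau^{Cm}$.

We obtain rounded mixtures $r_s$ with $r_s\ge(1-C\tau)u_s$, except, for the location type, on a set of $u_s$-measure at most $2\tau^3$ on which $r_s\ge\tau^{Cm}$.

For the continuous variables, convolve $f_s+\tau\one_{[-1,2]^{p_1}}$ with $N(0,\sigma_1^2I)$, where $\sigma_1=\tau^{2/\beta}$. On the unit cube the result is at least $f_s+\tau/2$. Moving the mixing mass to a grid of mesh $\tau^2\sigma_1^{p_1+1}$ changes it by at most $C\tau^2$. After normalization we have a mixture $\tilde f_s\ge(1-C\tau)f_s$ of at most $\tau^{-C}$ Gaussians with covariance $\sigma_1^2I$.

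The density $\bar f=\sum_s\omega_s\tilde f_s(y_1)r_s(y_2)$ is a rounded mixture of the required type and size, and
\[
\int f_0\log_+(f_0/\bar f)\le C\tau+C\tau^3m\log(1/\tau)\le C\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rank}]
We have $\|\bar f-f_0\|=2\int(f_0-\bar f)_+\le2\int f_0\log_+(f_0/\bar f)$. So Lemma~\ref{lem:upper} with $\tau=1/m$ gives $K(f_0,\epsilon)\le b^me^{o(m)}$ uniformly over $\mathcal F_m$.

Conversely, let $f$ have at most $b'^{\,m}$ components, where $b'<b$. Choose $\delta$ with $2^\delta b'<b$ and $2-2\delta>\epsilon$. Apply Lemma~\ref{lem:lower} with $w=m+1$ and $s=s_m$. Then $\lambda(E)$ is exponentially small. The law $u_s$ is $\lambda$ conditioned on an event of probability of order $m^{-1/2}$, so $u_s(E)\to0$. The event $\{|y_2|=s,\ y_2\notin E\}$ has probability $1-o(1)$ under $f_{m,s}$ and at most $\delta$ under $f$. Hence $\|f-f_{m,s}\|\ge2-2\delta-o(1)>\epsilon$ for large $m$, uniformly over such $f$.
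\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:post}]
We begin with $(ii)$. Condition on the data, on the component parameters of the $n$ observations and, for the location type, on $\Sigma$. The mixing measure is then a Dirichlet process with mass $\alpha+n$ \citep{anto}. In its stick-breaking representation, the expected weight beyond the first $K=\lceil m(\alpha+n+1)\rceil$ atoms is $\{1-1/(\alpha+n+1)\}^K\le e^{-m}$. Therefore, for every data set,
\begin{equation}\label{eq:trunc}
\Pi\big(\|f-f'\|\le2e^{-m/2}\text{ for some }f'\in\mathcal M_K\ \big|\ {\bf y}_1,\dots,{\bf y}_n\big)\ge1-e^{-m/2},
\end{equation}
where $\mathcal M_K$ is the set of rounded mixtures of the given type with at most $K$ components. Since $\limsup K^{1/m}<b$, the claim follows from Theorem~\ref{th:rank}, applied with any tolerance in $(\epsilon,2)$.

For $(i)$ we follow the prior mass and testing scheme of \citet{ggv}, with a stick-breaking sieve as in \citet{shen}, and track the dependence on dimension. There is $\kappa>0$ with $b^m\le n^{1-\kappa}$ for large $m$. In particular $p\le C\log n$. Let $\tau=n^{-a}$, with $a\in(0,1)$ to be chosen. Then $\tau\le1/m$ for large $m$. Take $\bar f^*=\sum_{h\le K}\bar\pi_hN(\cdot\,;\bar\theta_h,\bar W_h^{-1})$ from Lemma~\ref{lem:upper}.

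\emph{Prior mass.} Write $W_h=\Sigma_h^{-1}$. Suppose that
\[
(1-3\tau^2)\bar W_h\preceq W_h\preceq(1-\tau^2)\bar W_h,\qquad(\theta_h-\bar\theta_h)^T\bar W_h(\theta_h-\bar\theta_h)\le\tau^4 .
\]
The inequality $(1-\tau^2)\|x+x'\|^2\le\|x\|^2+\tau^{-2}\|x'\|^2$, used in the norm defined by $\bar W_h$, shows that everywhere
\[
N(\cdot\,;\theta_h,\Sigma_h)\ge(1-3\tau^2)^{p/2}e^{-\tau^2/2}N(\cdot\,;\bar\theta_h,\bar W_h^{-1})\ge(1-C\tau)N(\cdot\,;\bar\theta_h,\bar W_h^{-1}).
\]
These conditions hold on a ball of radius $\tau^C$ about $(\bar\theta_h,(1-2\tau^2)\bar W_h)$, taken within the diagonal matrices for the diagonal type. The Wishart density with $p+1$ degrees of freedom is $e^{-\tr W/2}$ divided by a constant that is at most $e^{Cp^3}$. So under each prior the density of $(\theta_h,W_h)$ on the ball is at least $\exp(-\tau^{-C})$. The conditions therefore hold for all $h\le K$ with probability at least $\exp(-K\tau^{-C})$. For the location type the condition on $W_h$ is the same for every $h$.

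The joint density of $(\pi_1,\dots,\pi_K)$ is at least $\alpha^K(1-\sum_{h\le K}\pi_h)^{\alpha-1}$. Hence the event that $0\le\pi_h-(1-\tau)\bar\pi_h\le\tau/(2K)$ for all $h\le K$ has probability at least $\{\alpha\tau/(2K)\}^K(\tau/2)^\alpha$. Altogether
\[
\Pi\{f\ge(1-C\tau)\bar f\text{ everywhere}\}\ge\exp(-K\tau^{-C}).
\]
Now $K\tau^{-C}\le n^{1-\kappa+Ca+C\sqrt a}$, and we fix $a$ so small that this is at most $n\sqrt\tau$. By Markov's inequality, $\sum_i\log_+(f_0/\bar f)({\bf y}_i)\le n\sqrt\tau$ with probability at least $1-C\sqrt\tau$. On that event
\begin{equation}\label{eq:den}
\int\prod_{i=1}^n\frac{f({\bf y}_i)}{f_0({\bf y}_i)}\,d\Pi(f)\ge e^{-3n\sqrt\tau}.
\end{equation}

\emph{Sieve.} Let $N=\lceil n\tau^{1/3}\rceil$ and $\rho=\tau^{1/8}$. The parameters of the first $N$ atoms form at most $N+1$ independent vectors $v$. These are the pairs $(\theta_h,\Sigma_h)$ or, for the location type, $\theta_1,\dots,\theta_N$ and $\Sigma$. Under each prior the reciprocal of a diagonal entry of $\Sigma_h$ is $\chi_2^2$, whence $\E(1+\|v\|)^{1/4}\le Cp$. Also $\tr\,\Sigma_h^{-1}$ is chi-squared with at most $p(p+1)$ degrees of freedom. Define the sieve by
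\[
\sum_{h>N}\pi_h\le\rho,\qquad\max_{h\le N}\tr\,\Sigma_h^{-1}\le n,\qquad\sum_v\log(1+\|v\|)\le N\log n .
\]
By Markov's inequality, its complement has prior probability at most
\[
\rho^{-1}\Big(\frac\alpha{1+\alpha}\Big)^N+N2^{p(p+1)/2}e^{-n/4}+(Cp)^{N+1}n^{-N/4}\le e^{-N/C}.
\]

Partition the space of the $D\le3p^2N$ real parameters of the first $N$ weights and atoms into cubes of side $n^{-3}$, indexed by $k\in\mathbb Z^D$. A cube meeting the sieve has $\sum_i\log(1+|k_i|)\le G$, where $G=Cp^2N\log n$. Since $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<3$, there are at most $e^{2G}3^D$ such cubes. For covariances with $\Sigma,\Sigma'\succeq I/n$, integrating the Fisher information bound along a segment gives
\[
\|N(\cdot\,;\theta,\Sigma)-N(\cdot\,;\theta',\Sigma')\|\le\sqrt n\,\|\theta-\theta'\|+n\|\Sigma-\Sigma'\|_F .
\]
So two members of the sieve in the same cube are within $3\rho$ in $L_1$, both before and after rounding.

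\emph{Tests.} For each cube containing a sieve member $f_1$ with $\|f_1-f_0\|>5\rho$, let $B=\{f_1>f_0\}$. Every sieve member $f$ in that cube has $P_f(B)-P_{f_0}(B)>\rho$. Reject $f_0$ if the empirical frequency of $B$ exceeds $P_{f_0}(B)+\rho/2$. By Hoeffding's inequality both error probabilities are at most $e^{-n\rho^2/2}$. We take the maximum of these tests and note that $G=o(n\rho^2)$. With \eqref{eq:den} and Fubini's theorem,
\[
\E_{f_0}\Pi(\|f-f_0\|>5\rho\mid{\bf y}_1,\dots,{\bf y}_n)\le C\sqrt\tau+e^{-n\rho^2/4}+e^{3n\sqrt\tau}\big(e^{-n\rho^2/2}+e^{-N/C}\big).
\]
The right side does not depend on $f_0$ and tends to zero. This proves $(i)$ with $c=a/9$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slice}]
The upper bound is the last statement of Lemma~\ref{lem:upper} with $\tau=1/m$. For the lower bound we may assume $s\le m/2$, after changing the sign of the last $m$ latent coordinates. Apply Lemma~\ref{lem:lower} with $w=m+1$. A vector with $s$ ones has $\lambda$-probability $(2/3)^m2^{-s}$, so $u_s(E)\le K2^{\delta m+s}/\binom ms$. This tends to zero if $K\le2^{m\{H(v)-v-2\delta\}}$, and then $\|f-f_{m,s}\|\ge2-2\delta-o(1)$. Finally let $\delta\to0$.
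\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heap}]
Choose $\delta\le1/5$ with $2^\delta b'<b$, and let $w=\max(w_0,2)$ with $w_0$ the integer from Lemma~\ref{lem:lower}. As $m\to\infty$ we have $\lambda(|y_2|\equiv0\bmod w)\to1/w$, which gives the bounds on $f_0$. If $f$ has at most $b'^{\,m}$ components, the lemma with $s=0$ provides $E$ with $\lambda(E)\to0$. The event $\{|y_2|\equiv0\bmod w,\ y_2\notin E\}$ has probability at least $1/2-o(1)$ under $f_0$ and at most $1/5$ under $f$. Hence $\|f-f_0\|>1/2$ for large $m$. The statement about the posterior follows from \eqref{eq:trunc}.
\end{proof}

\end{document}
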